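\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Cube-Root Law for the Average Pareto Gain in Distributed Convex Interval Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many oracle queries $n$ agents need in order to approach a decision that is Pareto optimal for them, when their costs are convex Lipschitz interval-valued functions on a bounded convex subset of $\R^p$. The error is the average Pareto gain: the amount by which an agent could still lower an endpoint of its cost without raising any endpoint of any agent, averaged over the agents. Minimizing a fixed weighted sum to accuracy $e$ can leave a constant gain when $n$ and $p$ are large. We show that extra weight on a small random committee reduces the expected average gain to $O(e^{1/3})$, for all $n$ and $p$ and for any solver. The exponent is optimal. For $n,p\geqslant2$ and $T\geqslant p$ stochastic two-point queries, the minimax average gain is of order $\min\{\min(n,p)\sqrt{p/T},\,(p/T)^{1/6}\}$. Agents that share a random seed attain it over time-varying networks. With exact first-order queries and unrestricted $n$ and $p$, the complexity of reaching average gain $\varepsilon$ is $\Theta(\varepsilon^{-6})$. Both the randomization and the average are necessary: for fixed $\varepsilon<1/6$ and $p\geqslant n$, a deterministic algorithm, or a guarantee for every single agent, takes $\Theta(n)$ first-order queries.
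\end{abstract}

\begin{IEEEkeywords}
distributed interval optimization, Pareto optimality, zeroth-order algorithm, minimax rate, random scalarization.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{istributed} optimization is well understood when the goal is to minimize a sum of convex local costs. Consensus-based subgradient methods do this over time-varying networks \cite{nedic,ram}. When only function values are available, two evaluations per sample give the optimal error $\sqrt{p/T}$ in dimension $p$ after $T$ samples \cite{duchi,shamir}.

Uncertain costs are often described by intervals. These are only partially ordered, so Pareto optimality takes the place of minimality \cite{ishibuchi,maeda}. Wang, Zeng, Zhao and Hong \cite{wang} brought this model to networks. They replace each interval by a weighted mean of its endpoints, add over the agents, and minimize the result by a zeroth-order method. Their rate, $O(T^{-\epsilon})$ with $\epsilon<1/4$, is stated for the scalarized value. Pareto optimality enters through the fact that an exact minimizer has this property.

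An algorithm never returns an exact minimizer, and an approximate one can be far from Pareto optimal for the agents. If the mean cost is minimized to accuracy $e$, the classical weighted-sum argument \cite{geoffrion} shows that no agent can gain more than $O(ne)$ at no cost to the others. The factor $n$ is real. For any fixed weights, an error of $2/n$ can leave half of the agents with a free gain equal to the whole range of their costs (Section \ref{sec5}). The complexity results for multiobjective optimization known to us do not address this. They concern Pareto stationarity, weak Pareto optimality or a weighted sum \cite{fliege,tanabe,liu,sampaio}. In the convex case, a small error of any of these kinds rules out a large improvement of all objectives at once, but not a large free improvement of each of them separately.

We therefore ask whether a network can approach Pareto optimality with a number of queries that does not grow with the number of agents, and what the best rate is. We measure the error by the gain that an agent can obtain while nobody loses, averaged over the agents. This quantity vanishes exactly at the decisions that are Pareto optimal for the agents. For convex Lipschitz costs on a bounded convex set, the contributions are the following.
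\begin{itemize}
\item[(a)] We give a random scalarization that converts any solver of accuracy $e$ into a method with expected average gain $O(e^{1/3})$, uniformly in $n$ and $p$. It adds to the mean cost the costs of a random committee of at most $\lceil e^{-2/3}\rceil$ members. Its output also nearly minimizes the mean cost (Theorem \ref{T1}).
\item[(b)] We find the minimax average gain up to absolute constants. For the stochastic two-point oracle the result holds for all $n,p\geqslant2$ and $T\geqslant p$, and a consensus algorithm with a shared seed attains it (Theorem \ref{T2}). For the exact first-order oracle the lower bound holds in high dimension (Theorem \ref{T3}). Once $n$ and $p$ are large, the complexities are $\Theta(p\varepsilon^{-6})$ and $\Theta(\varepsilon^{-6})$, against $\Theta(p\varepsilon^{-2})$ and $\Theta(\varepsilon^{-2})$ for a scalar cost.
\item[(c)] We show that independence of $n$ requires both randomization and averaging. At fixed accuracy below $1/6$ and in dimension $p\geqslant n$, giving up either one makes the first-order complexity $\Theta(n)$ (Theorem \ref{T4}). For a scalar convex cost in high dimension, by contrast, randomization does not help \cite{ny,ws}.
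\end{itemize}

Random weights have been used to train multi-task models \cite{lin} and to cover a Pareto front \cite{golovin}. Random samples of agents have been used to obtain proportional or widely acceptable outcomes \cite{kehne,teh}. We have not found a bound on individual Pareto gains in that work. Our analysis telescopes over a random sample size, in the spirit of the sampling lemma \cite{gw} and of correlation rounding \cite{rt}, and it uses online-to-batch conversion \cite{ccg}. The scalar algorithms and scalar lower bounds below are standard and are credited where they appear.

Section \ref{sec2} collects the tools, and Section \ref{sec3} states the problem and the algorithm. Section \ref{sec4} contains the results, Section \ref{sec5} an example, and Section \ref{sec6} the conclusion. The lemmas of Section \ref{sec4} are proved in the appendices.

\section{Mathematical preliminaries}\label{sec2}

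The norm $\|\cdot\|$ is Euclidean, $P_X$ is the projection onto $X$, and $a_+=\max\{a,0\}$.

\subsection{Convex analysis}

\begin{lemma}[Minkowski, see \cite{bf}]\label{L1}
If $D\subset\R^p$ is nonempty, compact and convex, and $y_D$ is its centroid within its affine hull, then $y_D-(y-y_D)/p\in D$ for all $y\in D$.
\end{lemma}

Thus $y_D$ is a convex combination of $y$, with weight $1/(p+1)$, and another point of $D$. Every nonnegative concave function $u$ on $D$ therefore satisfies
\begin{equation}\label{eq:cent}
\sup_D u\leqslant(p+1)\,u(y_D).
\end{equation}

\begin{lemma}[\cite{zink}]\label{L2}
Let $X$ be a compact convex subset of the unit ball and let $\varphi_1,\dots,\varphi_k$ be convex. Put $z_1=P_X(0)$ and $z_{t+1}=P_X(z_t-k^{-1/2}\varsigma_t)$, where $\varsigma_t\in\partial\varphi_t(z_t)$ and $\|\varsigma_t\|\leqslant1$. Then
\[
\sum_{t=1}^k\varphi_t(z_t)\leqslant\min_{x\in X}\sum_{t=1}^k\varphi_t(x)+\sqrt k .
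\]
\end{lemma}

When all $\varphi_t$ are equal, the average of the $z_t$ is optimal within $k^{-1/2}$. This is the subgradient method.

\subsection{Random differences}

For a convex $1$-Lipschitz $f:\R^p\to\R$ and $c>0$, let $f^c(x)$ be the mean of $f$ over the ball of radius $c$ about $x$. Then $f^c$ is convex, differentiable and $1$-Lipschitz, and $f\leqslant f^c\leqslant f+c$.

\begin{lemma}[\cite{fkm,shamir}]\label{L3}
Let $p\geqslant2$. Suppose that $f(x)=\E f(x;\omega)$, where $f(\cdot;\omega)$ is $\Lambda(\omega)$-Lipschitz and $\E\Lambda^2\leqslant1$. Let $\Delta$ be uniform on the unit sphere and independent of $\omega$, and put
\begin{equation}\label{eq:d}
d=\frac{p}{2c}\big[f(x+c\Delta;\omega)-f(x-c\Delta;\omega)\big]\Delta .
\end{equation}
Then $\E d=\nabla f^c(x)$ and $\E\|d\|^2\leqslant2p$.
\end{lemma}

The constant comes from the Poincar\'e inequality on the sphere. The bracket divided by $2c$ is odd and $\Lambda$-Lipschitz in $\Delta$, so its second moment is at most $\E\Lambda^2/(p-1)$, and $p^2/(p-1)\leqslant2p$.

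\subsection{Interval optimization}

We write $[a_L,a_R]\leqq[b_L,b_R]$ if $a_L\leqslant b_L$ and $a_R\leqslant b_R$. An interval-valued function $G=[L,R]$ is convex, or $1$-Lipschitz, if both $L$ and $R$ are.

\begin{definition}
Let $G_1,\dots,G_n$ be interval-valued functions on $X$. A point $x\in X$ is \emph{Pareto optimal for the agents} if every $y\in X$ with $G_i(y)\leqq G_i(x)$ for all $i$ satisfies $G_i(y)=G_i(x)$ for all $i$.
\end{definition}

The solutions sought in \cite{wang} are Pareto optimal for the summed interval $\sum_iG_i$, and so they have this property. We study how accurately the property holds after finitely many queries.

\section{Formulation and Algorithm}\label{sec3}

Agent $i\in\{1,\dots,n\}$ has the cost $G_i=[L_i,R_i]$. The following normalization is in force throughout.

\begin{assumption}\label{A1}
The set $X$ is a known nonempty compact convex subset of the unit ball of $\R^p$. Each $G_i$ is convex and $1$-Lipschitz on $\R^p$.
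\end{assumption}

List the $m=2n$ endpoints as $f_{2i-1}=L_i$ and $f_{2i}=R_i$. For a probability vector $w\in\R^m$ let $f_w=\sum_jw_jf_j$ and $f_w^*=\min_Xf_w$. The mean cost is $\bar f=\frac1m\sum_jf_j$, with minimum $f^*$ over $X$. Up to the factor $n$, it is the scalarization of \cite{wang} with $\lambda=1/2$.

\begin{definition}
For $x\in X$ and a tolerance $\delta\geqslant0$, let
\[
D(x,\delta)=\{y\in X:\ f_j(y)\leqslant f_j(x)+\delta\ \text{ for all }j\},\qquad
g_j(x,\delta)=\max_{y\in D(x,\delta)}\big[f_j(x)-f_j(y)\big].
\]
The \emph{Pareto gain} of agent $i$ and the \emph{average Pareto gain} are
\[
\gamma_i(x,\delta)=\max\{g_{2i-1}(x,\delta),g_{2i}(x,\delta)\},\qquad
\Gamma(x,\delta)=\frac1n\sum_{i=1}^n\gamma_i(x,\delta).
\]
\end{definition}

Each agent may use its own improvement $y$. We have $0\leqslant\Gamma\leqslant2$, and $\Gamma(x,0)=0$ if and only if $x$ is Pareto optimal for the agents. The vector $(g_j(x,0))_j$ is the ideal point of bargaining from the status quo $x$ \cite{ks}. Bounding its entries is a form of $\varepsilon$-efficiency \cite{white}.

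\begin{remark}
The tolerance accounts for the uncertainty inside the intervals. Suppose that all widths are at most $\delta$, and that the true cost of agent $i$ is an arbitrary selection $\theta_i(x)\in G_i(x)$. A point $y\in X$ that raises no true cost lies in $D(x,\delta)$, and then $\theta_i(x)-\theta_i(y)\leqslant\gamma_i(x,\delta)+\delta$. A bound on $\Gamma(x,\delta)$ thus applies to all realizations at once, as in necessary efficiency \cite{bitran}.
\end{remark}

We consider two oracles.
\begin{itemize}
\item[(Z)] \emph{Stochastic two-point oracle.} A query names one agent $i$ and two points $x,x'\in\R^p$. It returns $G_i(x;\omega)$ and $G_i(x';\omega)$ for a fresh independent sample $\omega$. The random endpoints have means $L_i$ and $R_i$, and they are $\Lambda(\omega)$-Lipschitz with $\E\Lambda^2\leqslant1$.
\item[(F)] \emph{Exact first-order oracle.} A query names one point $x\in X$. It returns the value and a subgradient of each of the $m$ endpoints at $x$.
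\end{itemize}
We write $T$ for the total number of queries. An algorithm may be centralized, adaptive and randomized, and it returns a point $\hat x\in X$. Our upper bound for (Z) also holds when the agents communicate only by averaging with matrices $W(k)$, $k\geqslant0$, of the following usual kind.

\begin{assumption}\label{A2}
Each $W(k)$ is doubly stochastic. Its diagonal entries and its other nonzero entries are at least $\eta>0$. The union of the graphs of any $\kappa$ consecutive matrices is strongly connected.
\end{assumption}

\begin{lemma}[\cite{nedic,ram}]\label{L4}
Under Assumption \ref{A2} there are $\mu>0$ and $\beta\in(0,1)$, depending only on $n,\eta,\kappa$, such that every entry of a product of $B$ consecutive matrices $W(k)$ is within $\mu\beta^B$ of $1/n$.
\end{lemma}

All rates are expressed through
\[
\Phi(r)=\min\{\nu r,\ r^{1/3}\},\qquad \nu=\min\{n,p\}.
\]

\begin{definition}[Committee weights]\label{D3}
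Let $r\geqslant0$. If $\nu r\leqslant r^{1/3}$, take $w_j=1/m$. Otherwise put $s=\lceil r^{-2/3}\rceil$. Draw $K$ uniformly from $\{0,\dots,s-1\}$, draw $J_1,\dots,J_K$ independently and uniformly from $\{1,\dots,m\}$, and take the weights $w$ given by
\[
(s+K)f_w=s\bar f+\sum_{t=1}^Kf_{J_t}.
\]
We call $w$ the \emph{committee weights at level $r$}.
\end{definition}

The committee is drawn once and needs no information about the costs. Algorithm \ref{Alg} then minimizes $f_w$. The agents know $n,p,T,\delta,\mu,\beta$, and they share the seed used to draw $w$ and the indices $j_b$. We write $o(j)=\lceil j/2\rceil$ for the owner of endpoint $j$.

\begin{algorithm}[h]
\caption{Distributed zeroth-order algorithm with a random committee}\label{Alg}
\begin{algorithmic}[1]
\State Draw the committee weights $w$ at level $\delta+6\sqrt{p/T}$.
\State Set $N=\lfloor T/p\rfloor$, $\iota=c=N^{-1/2}$ and $x_i(0)=P_X(0)$. Choose $B$ with $\mu\beta^B\leqslant1/(24nT)$.
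\For{$t=0,\dots,N-1$}
\State Draw $j_1,\dots,j_p$ independently from $w$.
\State For each $b$, agent $o(j_b)$ computes $d_b$ by \eqref{eq:d} for $f_{j_b}$ at its own point $x_{o(j_b)}(t)$.
\State Agent $i$ sets $\xi_i=x_i(t)-\frac{n\iota}{p}\sum_{b:\,o(j_b)=i}d_b$.
\State The agents average the $\xi_i$ for $B$ rounds. Agent $i$ projects its result onto $X$ to get $x_i(t+1)$.
\EndFor
\State Agent $i$ returns $\hat x_i=\frac1N\sum_{t=0}^{N-1}x_i(t)$.
\end{algorithmic}
\end{algorithm}

The algorithm makes at most $T$ queries in total. It uses $NB$ communication rounds, and only this number depends on the network.

\section{Main results}\label{sec4}

\subsection{From scalar accuracy to Pareto optimality}

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold and let $e,\delta\geqslant0$. Consider any solver which, for every probability vector $w$, returns $\hat x\in X$ with $\E f_w(\hat x)\leqslant f_w^*+e$. Run it with the committee weights at level $r=e+\delta$. Then
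\[
\E\,\Gamma(\hat x,\delta)\leqslant16\,\Phi(r),\qquad \E\bar f(\hat x)-f^*\leqslant3\,\Phi(r).
\]
\end{theorem}

The proof uses two lemmas. The first is the bound for uniform weights. The second says that the optimal value of a random committee is not much below that of the population. Put $\bar g=\frac1m\sum_jg_j$, so that $\Gamma\leqslant2\bar g$.

\begin{lemma}\label{L5}
For every $x\in X$, $\ \bar g(x,\delta)\leqslant\min\{m,p+1\}\,\big(\bar f(x)-f^*+\delta\big)$.
\end{lemma}

\begin{lemma}\label{L6}
If $J_1,\dots,J_k$ are independent and uniform on $\{1,\dots,m\}$, then
\[
\E\min_{x\in X}\sum_{t=1}^kf_{J_t}(x)\geqslant kf^*-\sqrt k .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
If $\nu r\leqslant r^{1/3}$, then $f_w=\bar f$, and Lemma \ref{L5} gives $\E\Gamma\leqslant4\nu r$. The second bound is immediate. If $r>1$, both left-hand sides are at most $2$ and there is nothing to prove. So assume that $r\leqslant1$ and that a committee is drawn.

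For a finite list $S$ of indices, put
\[
\varphi_S=s\bar f+\sum_{j\in S}f_j,\qquad V(S)=\min_X\varphi_S,\qquad \tau_S(x)=\varphi_S(x)-V(S).
\]
Write $S+j$ for the list with $j$ appended. Let $v_k$ be the expectation of $V(S)$ for a list of $k$ independent uniform indices.

\emph{Step 1: a gain is bounded by the effect of one more member.} Let $|S|\leqslant s$, $x\in X$ and $y\in D(x,\delta)$. The weights in $\varphi_S$ add up to at most $2s$, so $\varphi_S(y)\leqslant\varphi_S(x)+2s\delta$. Hence, for every $j$,
\[
V(S+j)\leqslant\varphi_S(y)+f_j(y)\leqslant V(S)+\tau_S(x)+2s\delta+f_j(y).
\]
We minimize over $y$ and average over $j$ to obtain
\begin{equation}\label{eq:one}
\bar g(x,\delta)\leqslant\bar f(x)+V(S)-\frac1m\sum_{j=1}^mV(S+j)+\tau_S(x)+2s\delta .
\end{equation}
This holds for every $x$, so $x$ may depend on $S$ in any way.

\emph{Step 2: the effects telescope.} Apply \eqref{eq:one} with $S=(J_1,\dots,J_K)$ and $x=\hat x$. The guarantee of the solver gives $\E[\tau_S(\hat x)\mid S]\leqslant2se$. Given $K=k$, the two terms containing $V$ have expectation $v_k-v_{k+1}$. Since $K$ is uniform on $\{0,\dots,s-1\}$,
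\[
\E\,\bar g(\hat x,\delta)\leqslant\E\bar f(\hat x)+\frac{v_0-v_s}{s}+2sr .
\]
Now $v_0=sf^*$, and $v_s\geqslant sf^*+(sf^*-\sqrt s)$ by Lemma \ref{L6}. Therefore
\begin{equation}\label{eq:two}
\E\,\bar g(\hat x,\delta)\leqslant\E\bar f(\hat x)-f^*+s^{-1/2}+2sr .
\end{equation}

\emph{Step 3: the committee does little harm to the mean.} By the definition of $\varphi_S$,
\[
s\bar f(\hat x)\leqslant V(S)+\tau_S(\hat x)-\min_X\sum_{j\in S}f_j .
\]
Evaluating $\varphi_S$ at a fixed minimizer of $\bar f$ shows that $v_k\leqslant(s+k)f^*$. With Lemma \ref{L6} we get $s\,\E[\bar f(\hat x)\mid K=k]\leqslant sf^*+\sqrt k+2se$. Hence
\begin{equation}\label{eq:three}
\E\bar f(\hat x)-f^*\leqslant s^{-1/2}+2e .
\end{equation}

Finally, $r^{-2/3}\leqslant s\leqslant2r^{-2/3}$ and $e\leqslant r\leqslant r^{1/3}$. So \eqref{eq:three} is at most $3r^{1/3}$, and \eqref{eq:two} is at most $8r^{1/3}$.
\end{proof}

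\begin{remark}
The committee bound uses convexity and the Euclidean norm only through Lemma \ref{L6}. That lemma compares optimal values, and it needs no uniform convergence of the committee's cost to $\bar f$. This matters because uniform convergence fails for convex Lipschitz functions in high dimension \cite{ssss}.
\end{remark}

\subsection{Minimax rates}

The next two theorems show that Theorem \ref{T1} cannot be improved, even by algorithms that do not use scalarization. In both, $c_0>0$ is an absolute constant.

\begin{theorem}\label{T2}
Consider the oracle (Z) with $n,p\geqslant2$, $T\geqslant p$ and $\delta\in[0,1]$. Put $r=\delta+\sqrt{p/T}$.
\begin{itemize}
\item[(a)] Under Assumptions \ref{A1} and \ref{A2}, the outputs of Algorithm \ref{Alg} satisfy $\E\,\Gamma(\hat x_i,\delta)\leqslant96\,\Phi(r)$ and $\E\|\hat x_i-\hat x_l\|\leqslant1/(4N)$ for all $i,l$.
\item[(b)] For every algorithm with at most $T$ queries there is a problem satisfying Assumption \ref{A1}, with $X$ the unit ball, on which $\E\,\Gamma(\hat x,\delta)\geqslant c_0\Phi(r)$.
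\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Consider the oracle (F) with $n\geqslant2$, $T\geqslant1$ and $\delta\in[0,1]$. Put $r=\delta+T^{-1/2}$.
\begin{itemize}
\item[(a)] Under Assumption \ref{A1}, $T$ steps of the subgradient method with the committee weights at level $r$ give $\E\,\Gamma(\hat x,\delta)\leqslant16\,\Phi(r)$.
\item[(b)] Let $p\geqslant576(T+1)^5$. For every algorithm with at most $T$ queries there is a problem satisfying Assumption \ref{A1}, with $X$ the unit ball, on which $\E\,\Gamma(\hat x,\delta)\geqslant c_0\Phi(r)$.
\end{itemize}
\end{theorem}

For $\delta=0$ and small $\varepsilon$, the number of two-point queries needed for $\E\Gamma\leqslant\varepsilon$ is thus
\[
\Theta\big(p\,\min\{n^2\varepsilon^{-2},\ p^2\varepsilon^{-2},\ \varepsilon^{-6}\}\big).
\]
It stops growing with $n$ once $n$ reaches $\min\{p,\varepsilon^{-2}\}$. The dimension-free first-order complexity is $\Theta(\min\{n^2\varepsilon^{-2},\varepsilon^{-6}\})$.

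We need three lemmas. The first gives the scalar accuracy of Algorithm \ref{Alg}.

\begin{lemma}\label{L7}
Under the hypotheses of Theorem \ref{T2}(a), and conditionally on any weights $w$, we have $\E f_w(\hat x_i)\leqslant f_w^*+6\sqrt{p/T}$ and $\E\|\hat x_i-\hat x_l\|\leqslant1/(4N)$.
\end{lemma}

The second embeds an arbitrary scalar problem into an interval problem. The agents can pass small savings to one another, so a scalar error shared by $s$ groups becomes a gain $s$ times as large for any one group that has room for it.

Let $2\leqslant s\leqslant\min\{n,p\}$ and $q=p-s+1$. Identify $\R^p$ isometrically with $H\times\R^q$, where $H=\{u\in\R^s:\sum_lu_l=0\}$. Let $Z\subset\R^q$ be a nonempty compact convex subset of the ball of radius $1/2$. Let $h$ be convex and $1$-Lipschitz on $\R^q$, and put $h^*=\min_Zh$. Define
\[
U=\Big\{u\in H:\ \max_l|u_l|\leqslant\frac1{2\sqrt s}\Big\},\qquad X_0=U\times Z .
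\]
Let $X$ be the unit ball, which contains $X_0$. Split the agents into $s$ groups of size at least $\lfloor n/s\rfloor$, and let $\pi(i)$ be the group of agent $i$. For $x=(u,z)$ set
\begin{equation}\label{eq:hard}
L_i(x)=R_i(x)=\tfrac13\big[u_{\pi(i)}+h(z)+\sqrt2\,\operatorname{dist}(x,X_0)\big].
\end{equation}
These functions are convex and $(2\sqrt2/3)$-Lipschitz. Adding a constant to each $R_i$ gives nondegenerate intervals and changes nothing below.

\begin{lemma}\label{L8}
For the costs \eqref{eq:hard}, let $x\in X$ and $(u,z)=P_{X_0}(x)$. Then
\[
\Gamma(x,\delta)\geqslant\frac1{144}\min\big\{s^{-1/2},\ s\,(h(z)-h^*+\delta)\big\}.
\]
\end{lemma}

The third lemma restates the scalar lower bounds of \cite{duchi} and \cite{ny,ws} in the form we need.

\begin{lemma}\label{L9}
In each case below there are a set $Z$ as above and a random convex $1$-Lipschitz function $h$, with an oracle, that have the following property. For every algorithm with at most $T$ queries and output $z\in Z$, there is a random variable $Y\in[0,1]$ with $\E Y\geqslant1/4$ such that:
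\begin{itemize}
\item[(a)] $h(z)-h^*\geqslant\frac Y8\sqrt{q/T}$, if $T\geqslant q$ and the oracle is a stochastic two-point oracle whose samples have a Lipschitz constant of second moment at most $1$;
\item[(b)] $h(z)-h^*\geqslant\frac Y6T^{-1/2}$, if $q\geqslant288(T+1)^5$ and the oracle is an exact first-order oracle on the unit ball.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorems \ref{T2} and \ref{T3}]
Theorem \ref{T2}(a) follows from Theorem \ref{T1}, Lemma \ref{L7} and the inequality $\Phi(6r)\leqslant6\Phi(r)$. Theorem \ref{T3}(a) follows from Theorem \ref{T1} and Lemma \ref{L2}.

For the lower bounds, note that $r\leqslant2$ and choose
\[
s=\min\big\{n,\ \lfloor p/2\rfloor+1,\ \lceil r^{-2/3}\rceil+1\big\}.
\]
Then $2\leqslant s\leqslant\min\{n,p\}$ and $q\geqslant p/2$. Moreover $\min\{\nu/2,r^{-2/3}\}\leqslant s\leqslant5r^{-2/3}$, which gives
\begin{equation}\label{eq:s}
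\min\{s^{-1/2},sr\}\geqslant\Phi(r)/3 .
\end{equation}

Take $Z$ and $h$ from Lemma \ref{L9} and use the costs \eqref{eq:hard}. For the oracle (Z), replace $h$ in \eqref{eq:hard} by its sample. If that sample is $\Lambda_h$-Lipschitz, the random endpoints have Lipschitz constant at most $\frac13(\sqrt{1+\Lambda_h^2}+\sqrt2)$, whose second moment is at most $8/9$. So the oracle is admissible.

Everything in \eqref{eq:hard} except $h$ is known, so one query to $h$ simulates one query to the interval problem. Hence the $z$-component of $P_{X_0}(\hat x)$ is the output of an algorithm for $h$ with at most $T$ queries. In both cases Lemma \ref{L9} gives $h(z)-h^*+\delta\geqslant Yr/12$. By Lemma \ref{L8} and \eqref{eq:s},
\[
\E\,\Gamma(\hat x,\delta)\geqslant\frac{\E Y}{144\cdot12}\min\{s^{-1/2},sr\}\geqslant\frac{\Phi(r)}{144^2}.
\]
The expectation includes the choice of $h$, so the same bound holds for some fixed $h$.
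\end{proof}

\subsection{The role of randomization and averaging}

Theorem \ref{T3}(a) gives average gain $\varepsilon$ with a number of queries that does not depend on $n$. This is impossible for deterministic algorithms, and also for the gain of every agent, although each query reveals all $2n$ subgradients.

\begin{theorem}\label{T4}
Consider the oracle (F) and problems satisfying Assumption \ref{A1}. In (a) and (b), let $p\geqslant n$ and $T\leqslant n/2-1$, and let $X$ be the unit ball.
\begin{itemize}
\item[(a)] For every deterministic algorithm with at most $T$ queries there is a problem on which $\Gamma(\hat x,0)\geqslant1/6$.
\item[(b)] For every randomized algorithm with at most $T$ queries there are a problem and an agent $i$ with $\E\,\gamma_i(\hat x,0)\geqslant1/6$.
\item[(c)] For every $\varepsilon\in(0,1]$ and all $n,p,X$, a deterministic algorithm finds $\hat x$ with $\max_i\gamma_i(\hat x,0)\leqslant\varepsilon$ in $n\exp\big(O(\varepsilon^{-2}\log(2/\varepsilon))\big)$ queries.
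\end{itemize}
\end{theorem}

\begin{proof}
(a), (b). Write $[n]=\{1,\dots,n\}$. For $C\subset[n]$ put
\[
M_C(x)=\max\big(\{0\}\cup\{x_l:l\in C\}\big),\qquad L_i(x)=R_i(x)=\tfrac13\big(2M_C(x)-x_i\big).
\]
Let $\mathbf e_l$ be the $l$th coordinate vector. As a subgradient of $M_C$, the oracle uses $0$ if $M_C(x)=0$. Otherwise it uses $\mathbf e_l$ for the smallest maximizing index $l\in C$.

Suppose that $M_C(x)=M_{[n]}(x)$. Then every cost is nonnegative at $x$. For $i\notin C$, the point $\mathbf e_i$ gives cost $-1/3$ to agent $i$ and cost $0$ to all others. Hence $\gamma_i(x,0)\geqslant1/3$ for all $i\notin C$.

Run the algorithm on the problem with $C=[n]$. At each query point, and at the output, record the smallest maximizing index if $M_{[n]}$ is positive there. The set $S$ of recorded indices has at most $T+1\leqslant n/2$ elements. For the same random seed and any $C\supset S$, the algorithm receives the same answers and returns the same $\hat x$, and $M_C(\hat x)=M_{[n]}(\hat x)$.

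For (a), take $C=S$. At least half of the agents then have gain at least $1/3$. For (b), choose $i$ with $\mathbb P(i\in S)\leqslant1/2$ and take $C=[n]\setminus\{i\}$.

(c). We use an energy increment for points of least norm. Put $\ell_x(y)=\max_j[f_j(y)-f_j(x)]$, so that $D(x,\sigma)=\{y\in X:\ell_x(y)\leqslant\sigma\}$. Let
\[
A(x,\sigma)=\min\{\|y\|^2:y\in D(x,\sigma)\}\in[0,1].
\]
This function is convex in $\sigma\geqslant0$. Set $\alpha=\varepsilon^2/64$ and $\sigma_t=\alpha^{t+1}$. Start at any $x_0\in X$, and write $A_t=A(x_t,\sigma_t)$. Stage $t$ has two steps.

First, find $z\in X$ that minimizes, within $\alpha$, the function
\[
\|y\|^2+\frac2{\alpha\sigma_t}\big(\ell_{x_t}(y)-(1-3\alpha)\sigma_t\big)_+ .
\]
Its minimum is at most $A(x_t,(1-3\alpha)\sigma_t)$. This is at most $1$, and by convexity it is at most $A_t+3\alpha$. Therefore
\begin{equation}\label{eq:z}
\|z\|^2\leqslant A_t+4\alpha,\qquad \ell_{x_t}(z)\leqslant(1-2\alpha)\sigma_t .
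\end{equation}

Second, for each $j$ find $y_j\in X$ that minimizes, within $\alpha\sigma_t$, the function
\[
\psi_j(y)=\max\{\ell_z(y),\ f_j(y)-f_j(z)+\varepsilon\}.
\]
If $\psi_j(y_j)>\alpha\sigma_t$ for all $j$, then every $\psi_j$ is positive on $X$. In that case $g_j(z,0)<\varepsilon$ for all $j$, and we return $z$. Otherwise we set $x_{t+1}=y_j$ for some $j$ with $\psi_j(y_j)\leqslant\alpha\sigma_t$.

In the latter case let $y\in D(x_{t+1},\sigma_{t+1})$. By \eqref{eq:z},
\[
\ell_{x_t}(y)\leqslant\ell_{x_t}(z)+\ell_z(x_{t+1})+\ell_{x_{t+1}}(y)\leqslant\sigma_t .
\]
Also $f_j(y)\leqslant f_j(z)-\varepsilon+2\alpha\sigma_t\leqslant f_j(z)-\varepsilon/2$, so $\|y-z\|\geqslant\varepsilon/2$. The midpoint of $y$ and $z$ lies in $D(x_t,\sigma_t)$, and the parallelogram law gives
\[
A_t\leqslant\tfrac12\|y\|^2+\tfrac12\|z\|^2-\varepsilon^2/16 .
\]
With \eqref{eq:z}, this yields $A_{t+1}\geqslant A_t+\varepsilon^2/16$. So there are at most $16\varepsilon^{-2}+1$ stages. Stage $t$ solves $2n+1$ convex problems, and by Lemma \ref{L2}, after scaling, each takes $O(\alpha^{-4}\sigma_t^{-2})$ queries. The bound follows.
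\end{proof}

\begin{remark}
For fixed $\varepsilon<1/6$ and $p\geqslant n$, both complexities in Theorem \ref{T4} are therefore $\Theta(n)$. The weighted-sum argument gives $O(n^2\varepsilon^{-2})$. We do not claim that the dependence on $\varepsilon$ in (c) is optimal.
\end{remark}

\section{An example}\label{sec5}

The following problem can be solved by hand. Let $p=n$ and $X=\{x\geqslant0:\sum_ix_i\leqslant1\}$, so that the agents divide one unit of a resource. Let $G_i(x)=[-x_i,\,1-x_i]$. Any agent can take the unallocated part without harming the others. Hence
\[
\Gamma(x,0)=1-\sum_ix_i .
\]
The point $x=0$ allocates nothing and has $\Gamma=1$, yet it minimizes $\bar f$ within $1/n$.

No other fixed weights avoid this. For any $w$, at least $n/2$ agents have total weight at most $2/n$. Give these agents the costs above, and give the others constant costs. Then $x=0$ minimizes $f_w$ within $2/n$, while $\Gamma(0,0)\geqslant1/2$.

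Now return to the first problem and draw a committee with parameter $s$. If $K\geqslant1$, some agent has weight at least $1/(2s)$. Giving this agent the unallocated part shows that
\[
\Gamma(x,0)\leqslant2s\,\big(f_w(x)-f_w^*\big).
\]
Since $K=0$ has probability $1/s$, a solver of accuracy $e$ achieves $\E\Gamma\leqslant1/s+2se$, whatever $n$ is. The committee members expose the waste that is open to everybody. Theorem \ref{T1} shows that this happens for all convex Lipschitz costs, with $1/s$ replaced by a term of order $s^{-1/2}$.

\section{Conclusion}\label{sec6}

For convex Lipschitz interval costs on a bounded set, a scalar accuracy $e$ translates into an average Pareto gain of order $\min\{ne,\,pe,\,e^{1/3}\}$. The last term is reached by a random committee. We proved matching lower bounds for the stochastic two-point oracle and, in high dimension, for the exact first-order oracle. Without randomization or without averaging, the high-dimensional first-order complexity at fixed small accuracy is linear in $n$.

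Two questions remain open. One is whether the gain of every agent can be reduced to $\varepsilon$ with $n\,\mathrm{poly}(1/\varepsilon)$ first-order queries. The other is the optimal number of communication rounds, which we have not tried to minimize.

\appendices

\section{Proofs of Lemmas \ref{L5} and \ref{L6}}

\emph{Lemma \ref{L5}.} On $D=D(x,\delta)$ the functions $u_j(y)=f_j(x)+\delta-f_j(y)$ are nonnegative and concave, and $g_j(x,\delta)\leqslant\max_Du_j$. At every $y\in D$ their mean is at most $\rho=\bar f(x)-f^*+\delta$. By nonnegativity, $\max_Du_j\leqslant m\rho$ for each $j$. By \eqref{eq:cent},
\[
\frac1m\sum_j\max_Du_j\leqslant\frac{p+1}m\sum_ju_j(y_D)\leqslant(p+1)\rho .
\]

\emph{Lemma \ref{L6}.} Apply Lemma \ref{L2} with $\varphi_t=f_{J_t}$. The point $z_t$ depends only on $J_1,\dots,J_{t-1}$, so $\E f_{J_t}(z_t)=\E\bar f(z_t)\geqslant f^*$. Taking expectations in Lemma \ref{L2} gives the claim. \hfill$\square$

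\section{Proof of Lemma \ref{L7}}

Fix $w$ and a minimizer $x^*$ of $f_w$ on $X$. Let $\bar x(t)$ be the mean of the $x_i(t)$. In iteration $t$ put $\bar d=\frac1p\sum_bd_b$ and $y(t+1)=P_X(\bar x(t)-\iota\bar d)$. The mean of the $\xi_i$ is $\bar x(t)-\iota\bar d$. By Lemma \ref{L4} and the nonexpansiveness of $P_X$,
\[
\|x_i(t+1)-y(t+1)\|\leqslant\frac1{24nT}\sum_l\|\xi_l\|\leqslant\varrho(t+1):=\frac1{24T}\Big(1+\frac\iota p\sum_b\|d_b\|\Big).
\]
Put $\varrho(0)=0$. Any two of the points $x_1(t),\dots,x_n(t),\bar x(t)$ are within $2\varrho(t)$ of each other. By Lemma \ref{L3},
\[
\E\varrho(t)\leqslant\frac{1+\sqrt{2p}}{24T}\leqslant\frac1{8N}.
\]
This proves the bound on $\E\|\hat x_i-\hat x_l\|$.

Condition on the history before iteration $t$. The vectors $d_b$ are then independent and identically distributed. Their mean is $\sum_jw_j\nabla f_j^c(x_{o(j)}(t))$, which has norm at most $1$, and their second moment is at most $2p$. Hence the conditional mean of $\|\bar d\|^2$ is at most $3$. By convexity and the Lipschitz property, for any agent $i$, the conditional mean of $\langle\bar d,\bar x(t)-x^*\rangle$ is at least
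\[
\sum_jw_j\big[f_j^c(x_{o(j)}(t))-f_j^c(x^*)\big]-2\varrho(t)\geqslant f_w(x_i(t))-f_w^*-c-4\varrho(t).
\]

The points $\bar x(t+1)$ and $y(t+1)$ are within $\varrho(t+1)$ of each other and within $2$ of $x^*$. Therefore
\[
\|\bar x(t+1)-x^*\|^2\leqslant\|\bar x(t)-x^*\|^2-2\iota\langle\bar d,\bar x(t)-x^*\rangle+\iota^2\|\bar d\|^2+4\varrho(t+1).
\]
Take expectations and sum over $t$. Since $\|\bar x(0)-x^*\|\leqslant1$ and $f_w$ is convex,
\[
\E f_w(\hat x_i)-f_w^*\leqslant\frac1{2\iota N}+\frac{3\iota}2+c+\frac1{2N}+\frac1{4\iota N}\leqslant\frac4{\sqrt N}.
\]
As $N\geqslant T/(2p)$, this is at most $6\sqrt{p/T}$. \hfill$\square$

\section{Proof of Lemma \ref{L8}}

The function $(u,z)\mapsto u_l+h(z)$ is $\sqrt2$-Lipschitz, so projecting onto $X_0$ raises no cost in \eqref{eq:hard}. The gains at $x$ are then at least those at $P_{X_0}(x)$, and we may assume that $x=(u,z)\in X_0$. Put
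\[
a=\frac1{2\sqrt s},\qquad \rho=h(z)-h^*+\delta,\qquad t=\min\Big\{\frac a2,\ \frac{s\rho}8\Big\}.
\]
Call group $k$ \emph{good} if $u_k\geqslant-a/2$. Since $\sum_lu_l=0$ and $u_l\leqslant a$, at least $s/3$ groups are good. Every group has at least $n/(2s)$ members, so the good groups contain at least $n/6$ agents.

Fix a good group $k$. The room left in the other coordinates is
\[
Q=\sum_{l\neq k}(a-u_l)=(s-1)a+u_k\geqslant\frac{sa}4\geqslant t .
\]
Define $u'_k=u_k-t$, and $u'_l=u_l+t(a-u_l)/Q$ for $l\neq k$. Then $u'\in U$, and
\[
u'_l-u_l\leqslant\frac{2at}{Q}\leqslant\frac{8t}s\leqslant\rho\qquad(l\neq k).
\]
Let $z^*$ minimize $h$ on $Z$, and put $y=(u',z^*)\in X_0$. In passing from $x$ to $y$, a cost outside group $k$ rises by at most $\frac13(\rho-h(z)+h^*)=\delta/3$. A cost in group $k$ falls by at least $t/3$. Thus $y\in D(x,\delta)$, and $\gamma_i(x,\delta)\geqslant t/3$ for every agent in a good group. It follows that $\Gamma(x,\delta)\geqslant t/18$, which implies the claim. \hfill$\square$

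\section{Proof of Lemma \ref{L9}}

(a). We use Assouad's method, as in \cite{duchi}. Let $b=1/(2\sqrt q)$ and $Z=[-b,b]^q$. Let $v$ be uniform on $\{-1,1\}^q$ and let $\omega$ be standard Gaussian in $\R^q$. Put
\[
h(z;\omega)=\langle\theta v+\sigma\omega,z\rangle,\qquad h(z)=\theta\langle v,z\rangle,\qquad \theta=\frac1{4\sqrt T},\quad \sigma^2=\frac1{2q}.
\]
The Lipschitz constant of a sample has second moment $\theta^2q+1/2\leqslant1$. Let $Y$ be the fraction of coordinates with $v_lz_l\geqslant0$. Then
\[
h(z)-h^*=\theta\sum_l(v_lz_l+b)\geqslant\theta bqY=\frac Y8\sqrt{q/T}.
\]

Query $t$ reveals $\Pi_t(\theta v+\sigma\omega)$, where $\Pi_t$ is the orthogonal projection onto the span of the two query points. Let $\mathbb P_v$ be the law of the transcript, including the seed, and let $v^l$ be $v$ with coordinate $l$ flipped. The chain rule gives
\[
\sum_{l=1}^q\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^l})=\frac{2\theta^2}{\sigma^2}\,\E_v\sum_t\sum_{l=1}^q\|\Pi_t\mathbf e_l\|^2\leqslant\frac{4\theta^2T}{\sigma^2}=\frac q2 ,
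\]
because $\Pi_t$ has rank at most $2$. By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}(\mathbb P_v,\mathbb P_{v^l})$, averaged over $l$, is at most $1/2$. Moreover
\[
\mathbb P_v(v_lz_l\geqslant0)+\mathbb P_{v^l}(-v_lz_l\geqslant0)\geqslant1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^l}).
\]
Averaging over $v$ and $l$ gives $\E Y\geqslant1/4$.

(b). We use the function of \cite{ny,ws} with independent blocks. Put $k=T+1$, $d=288k^4$ and $b=k^{-3/2}/6$. Choose $k$ disjoint blocks of $d$ coordinates. Let $v_l$ have independent uniform entries $\pm d^{-1/2}$ on block $l$ and zeros elsewhere. Let $Z$ be the ball of radius $1/2$, and set
\[
h_t(z)=\max_{l\leqslant t}\big(\langle v_l,z\rangle-lb\big),\qquad h=h_k .
\]
The oracle returns $v_l$ for the smallest maximizing $l$. The point $-\sum_lv_l/(2\sqrt k)$ shows that $h^*\leqslant-1/(2\sqrt k)$.

We may assume that the algorithm makes exactly $T$ queries and is defined on all sequences of answers. Consider the auxiliary run in which query $t$ is answered with $h_t$. Let $z_1,\dots,z_T$ be its queries and $z_k$ its output. Then $z_t$ is independent of $v_t,\dots,v_k$, and $\|z_t\|\leqslant1$. Hence
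\[
\sum_{t=1}^k\sum_{l\geqslant t}\E\langle v_l,z_t\rangle^2\leqslant\frac kd .
\]
Let $Y$ be the indicator of the event that $|\langle v_l,z_t\rangle|<b/2$ for all $l\geqslant t$. By Chebyshev's inequality, this event fails with probability at most $4k/(b^2d)=1/2$.

On this event, term $t$ at $z_t$ strictly exceeds every term with $l>t$. So the auxiliary answers are the true answers, and the two runs coincide. Also $h(z_k)\geqslant-b/2-kb\geqslant-1/(4\sqrt k)$. Therefore
\[
h(z_k)-h^*\geqslant\frac1{4\sqrt k}\geqslant\frac1{6\sqrt T}.
\]
Off the event the claimed bound is trivial. \hfill$\square$

\end{document}
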